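# Episode-Wise Safety against Rare Unsafe Transitions in Linear MDPs: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning in a linear MDP in which some transitions $(s,a,s')$ are unsafe, and their expected number must stay below a budget $\alpha$ in every episode. Given a baseline policy with safety margin $\xi$, we show that the minimax regret over $K$ episodes is $\widetilde\Theta(\min\{K,\xi^{-1}\alpha^{1/4}\sqrt K\})$, up to polynomial factors in the dimension, horizon and number of actions. If the cost depends only on $(s,a)$, the exponent of $\alpha$ is $1/2$ instead. The lower bound holds in dimension seven. The matching algorithm has zero episode-wise violation, and neither its regret nor its computation depends on the number of states.

## 1 Introduction

A safety specification usually names a failure and allows it a small probability. Constrained Markov decision processes (CMDPs) express such a specification as a budget $\alpha$ on an expected total cost. A learner is **episode-wise safe** if every policy it deploys respects the budget.

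Safe learning with $\widetilde O(\sqrt K)$ regret was first achieved in tabular CMDPs [1, 2]. Kitamura et al. [3] extended it to linear CMDPs, with leading regret term $\widetilde O(\xi^{-1}\sqrt{d^5H^8K})$, where $\xi$ is the margin of a known safe policy. Their cost is a linear function of the features of $(s,a)$.

This leaves two issues for rare failures. First, $\xi\le\alpha$, so the bound is at least of order $\sqrt K/\alpha$ and gains nothing from the small variance of a rare event. Second, failures such as a stall or an abrupt jump are properties of a **transition** $(s,a,s')$. In a tabular model, one replaces such a cost by its conditional mean. In a linear MDP, that mean need not be linear. We therefore ask:

> *What is the price of episode-wise safety in a linear MDP when the failures are transitions and the budget is small?*

**Contributions.** We determine this price in $\alpha$, $\xi$ and $K$. The minimax regret scales as $\boldsymbol{\xi^{-1}\alpha^{1/4}\sqrt K}$ (Theorems 2 and 3). For **separable** costs $c'(s,a)+c''(s')$, which include those of [3], it scales as $\xi^{-1}\alpha^{1/2}\sqrt K$. At a fixed horizon, the exponent $1/4$ remains correct for arbitrary events of the whole trajectory (Theorem 4). One example is battery depletion, which motivates the constraint in [3].

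Section 2 treats a one-step estimation problem. Its main idea is to use **regression weights that depend on the next state**. Section 3 proves the lower bound and builds a safe algorithm around this estimator. Related work and proofs are in the appendices.

**Table 1.** Regret for large $K$, omitting logarithms and polynomial factors in $d,H,A$. Our factors in $H$ and $A$ are larger than those of [3].

| Result | Cost | Epi.-wise safe? | Regret | At $\xi=\alpha/2$ |
|---|---|---|---|---|
| Zhou [4] | linear in $(s,a)$ | No | $\sqrt K$ | $\sqrt K$ |
| Kitamura et al. [3] | linear in $(s,a)$ | Yes | $\xi^{-1}\sqrt K$ | $\alpha^{-1}\sqrt K$ |
| **This paper (tight)** | separable | Yes | $\xi^{-1}\alpha^{1/2}\sqrt K$ | $\alpha^{-1/2}\sqrt K$ |
| **This paper (tight)** | any $c(s,a,s')$ | Yes | $\xi^{-1}\alpha^{1/4}\sqrt K$ | $\alpha^{-3/4}\sqrt K$ |

**Mathematical notations.** We write $[z]_+=\max\{z,0\}$ and $\mathrm{clip}(z,a,b)=\min\{\max\{z,a\},b\}$. The notation $\widetilde O$ hides powers of
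$$L=c_0\ln\frac{2dAH^2K}{\xi\delta},$$
where $\delta\in(0,1)$ is the confidence parameter and $c_0$ is a large absolute constant.

## 2 Warm Up: Estimating the Mean Cost of a Transition

Let $\mathcal X,\mathcal Y$ be finite sets, and let $P(y\mid x)=\phi(x)^\top\mu(y)$ be a probability kernel. The map $\phi:\mathcal X\to\mathbb R^d$ is known and $\mu$ is unknown. We observe $n$ independent pairs with $x_i\sim\rho$ and $y_i\sim P(\cdot\mid x_i)$. For a known $f:\mathcal X\times\mathcal Y\to[0,1]$, put
$$Pf(x)=\sum_yP(y\mid x)f(x,y),\qquad \bar f=\mathbb E_{x\sim\rho}Pf(x).$$
We want confidence intervals for $Pf(x)$ that are short on average when $\bar f$ is small. We call $f$ *separable* if $f(x,y)=f_0(x)+f_1(y)$ for known $f_0,f_1\ge0$.

### 2.1 Technical Challenge: A Small Mean Does Not Give a Small Variance

Least squares writes $\phi(x)=\sum_i\gamma_i\phi(x_i)$ and returns $\sum_i\gamma_if(x,y_i)$. This pairs $x$ with the successors of *other* inputs, and $\bar f$ does not control such pairs.

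For example, let $x$ be a random half of $\{1,\dots,d\}$, let $y$ be uniform on $x$, and let $f(x,y)=\mathbf 1\{y\notin x\}$. Then $\bar f=0$, but $f(x,y_i)=1$ half of the time.

The values known to be small on average are $f(x_i,y_i)$. We choose the weights so that the $i$-th summand is controlled by this value.

### 2.2 Algorithm and Analysis

For vectors $\mathbf v,\mathbf v_1,\dots,\mathbf v_n$, let
$$\sigma(\mathbf v;\mathbf v_{1:n})=\min\Big\{\|\gamma\|_\infty:\sum_i\gamma_i\mathbf v_i=\mathbf v\Big\},\qquad \min\emptyset=\infty.$$
The following is a form of the standard bound on total $\ell_1$ sensitivity (cf. [5]).

**Lemma 1 (Small coefficients).** If $\mathbf v,\mathbf v_1,\dots,\mathbf v_n$ are i.i.d. in $\mathbb R^d$, then $\mathbb E\min\{1,\sigma(\mathbf v;\mathbf v_{1:n})\}\le2d/(n+1)$.

**Definition 1 (Successor-weighted estimator).** Fix $q,\theta\in(0,1]$. Let $\sigma_0(x)=\sigma(\phi(x);\phi(x_1),\dots,\phi(x_n))$. If $\sigma_0(x)>q$, set $\widehat Pf(x)=0$ and $\beta_f(x)=2$. Otherwise, let $\gamma(x,y)$ minimize $\|\gamma\|_\infty$ subject to
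$$\sum_i\gamma_i\,\big(q+f(x_i,y)\big)\,\phi(x_i)=f(x,y)\,\phi(x),\tag{1}$$
with ties broken by a fixed rule. Put $T_i=\gamma_i(x,y_i)\big(q+f(x_i,y_i)\big)$ and $\eta=\theta q/(4d\sigma_0(x))$. The estimate and its radius are
$$\widehat Pf(x)=\sum_iT_i,\qquad \beta_f(x)=\eta\sum_iT_i^2+\frac L\eta+\frac1n.$$

The *separable version* replaces $q$ by $1$ in the cutoff and in $\eta$. It takes $T_i=\gamma_i^0f_1(y_i)$, where $\gamma^0$ attains $\sigma_0(x)$, and adds $f_0(x)$ to the estimate.

Throughout, **$p=1$ denotes the general version and $p=2$ the separable version.**

**Theorem 1 (Confidence bounds).**

(i) For each fixed $x$, with probability at least $1-2e^{-L}$,
$$|\widehat Pf(x)-Pf(x)|\le\beta_f(x)-1/n.$$

(ii) In expectation over the sample and an independent $x\sim\rho$,
$$\mathbb E\,\beta_f(x)\le\theta(q^2+\bar f)+\frac{13d^2L}{\theta q^{2-p}n}.$$

Suppose $\bar f\le\alpha\le1$ and $n\ge d^2L\alpha^{-3/2}$. For $p=1$, the choices $q=\sqrt\alpha$ and $\theta=d\alpha^{-3/4}\sqrt{L/n}$ give an average radius of at most $15d\,\alpha^{1/4}\sqrt{L/n}$. This is the origin of the fourth root.

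## 3 Safe Reinforcement Learning with Unsafe Transitions

The MDP has a finite but arbitrarily large state space $\mathcal S$, an action set $\mathcal A$ of size $A$, a horizon $H$ and a fixed initial state $s_1$. An episode reveals $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. The rewards $r_h(s,a)\in[0,1]$ and costs $c_h(s,a,s')\in[0,1]$ are known and need not be linear.

**Policies and values.** Let $R(\pi)$ and $C(\pi)$ be the expected total reward and cost of $\pi$. Policies may depend on the history. In particular, we allow *mixtures*, which draw one of several policies at the start of an episode. A policy is *safe* if $C(\pi)\le\alpha$, where $\alpha\in(0,H]$. Let $R^\star$ be the largest reward of a safe policy. The utility constraint of [3], with utility $u$ and threshold $b$, is the case $c=1-u$ and $\alpha=H-b$.

**Learning setup.** The agent deploys $\pi^{(1)},\dots,\pi^{(K)}$, all of which must be safe. Its regret is $\mathrm{Regret}(K)=\sum_k\big(R^\star-R(\pi^{(k)})\big)$.

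**Assumption 1 (Linear MDP [6]).** $P_h(s'\mid s,a)=\phi(s,a)^\top\mu_h(s')$, where $\phi(s,a)\in\mathbb R^d$ is known and $\mu_h$ is unknown.

We omit the norm bounds of [3]. By John's theorem for $\mathrm{conv}\{\pm\phi(s,a)\}$, they always hold after a change of coordinates depending only on $\phi$.

**Assumption 2 (Safe policy).** We are given $\pi^{\rm sf}$ and $\xi>0$ with $C(\pi^{\rm sf})\le\alpha-\xi$.

### 3.1 Technical Challenge: The Number of States Reappears

On $\mathbb R^3$, the function $\|s-s'\|^2$ has rank five and vanishes exactly on the diagonal. Add a small unknown function of $s'$ to it, and declare $s'=s$ a failure. The resulting kernel still has low rank, but each state has its own unknown failure probability. Transitions from other states reveal little about this probability, because there the unknown term is hidden under a much larger one.

**Theorem 2 (Lower bound).** Let $0<\xi\le\alpha\le1/64$, and let $M\le\alpha^{-1/2}$ be the cube of a positive integer. For every $K$ and every algorithm, there is an instance with $d=7$, $H=2$, $A=3$ and $M+1$ states with the following property. With probability at least $1/7$, either an unsafe policy is deployed or
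$$\mathrm{Regret}(K)\ge\tfrac1{480}\min\big\{K,\ \xi^{-1}\sqrt{M\alpha K}\big\}.$$
For $M=1$, the cost can be taken separable.

The largest admissible $M$ is at least $\alpha^{-1/2}/8$, which gives $\Omega(\min\{K,\xi^{-1}\alpha^{1/4}\sqrt K\})$. The rest of the section shows that **the growth with the number of states stops at $\alpha^{-1/2}$.**

### 3.2 Algorithm and Analysis

Algorithm 1 optimizes the Lagrangian for a fixed multiplier $\lambda\in[0,H/\xi]$. It *requests* episodes without regard to safety. Algorithm 2 serves these requests safely while searching for $\lambda$.

Set $Z=2H^2/\xi$ and $\bar\alpha=\alpha/H$. Define the loss
$$\ell_h(s,a,s')=\big(1-r_h(s,a)+\lambda c_h(s,a,s')\big)/Z\in[0,1/H].$$
Let $V^\pi$ be the expected total loss of $\pi$, and let $V^*=\min_\pi V^\pi$. Then
$$\mathcal L_\lambda(\pi):=R(\pi)-\lambda(C(\pi)-\alpha)=H+\lambda\alpha-ZV^\pi,\qquad V^*\le V^{\pi^{\rm sf}}\le\bar\alpha.\tag{2}$$
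Thus **the safe policy makes every Lagrangian problem a small-loss problem.**

> **Algorithm 1: Action elimination for a multiplier $\lambda$**
>
> Set $J=\lceil16dHL\rceil$, $\kappa=2^{10}JAH^2$ and $V_{\rm low}=0$. Start with active sets $\mathcal A_h(s)=\mathcal A$.
>
> In *phase* $m=0,1,\dots$, set
> $$\Delta_m=2^{-m},\quad q=\sqrt{\max\{\bar\alpha,\Delta_m\}},\quad\theta=\frac{\Delta_m}{\kappa q^2},\quad n=\Big\lceil\frac{13d^2L\kappa^2q^p}{\Delta_m^2}\Big\rceil.$$
> Let $\pi_0$ be uniform on active actions. Perform *passes* $j=1,\dots,J$:
>
> 1. For each $h$, request $n$ fresh episodes of the mixture $\nu_{j,h}$. It follows a uniformly chosen one of $\pi_0,\dots,\pi_{j-1}$ before step $h$, and follows $\pi_0$ from step $h$ on. The step-$h$ transitions form the sample for step $h$.
> 2. Set $\underline V_{H+1}=\overline V_{H+1}=0$. For $h=H,\dots,1$, apply Definition 1 to $f_h^-=\ell_h+\underline V_{h+1}$ and $f_h^+=\ell_h+\overline V_{h+1}$, and define
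> $$\underline Q_h=\mathrm{clip}\big(\widehat Pf_h^--\beta_{f_h^-},\,0,\,\tfrac{H-h+1}H\big),\qquad\overline Q_h=\mathrm{clip}\big(\widehat Pf_h^++\beta_{f_h^+},\,\underline Q_h,\,\tfrac{H-h+1}H\big),$$
> $$\underline V_h(s)=\min_{a\in\mathcal A_h(s)}\underline Q_h(s,a),\quad W_h(s)=\max_{a\in\mathcal A_h(s)}(\overline Q_h-\underline Q_h)(s,a),\quad\overline V_h=\underline V_h+W_h.$$
> 3. Let $\pi_j$ choose the action attaining $W_h(s)$.
> 4. If $W_1(s_1)\le\Delta_m/(8H)$, end the phase. Set $V_{\rm low}=\underline V_1(s_1)$ and deactivate all actions with $\underline Q_h(s,a)>\overline V_h(s)$.
>
> If $J$ passes do not end the phase, report failure.

A phase has at most $JH$ requests and at most $\Gamma q^p/\Delta_m^2$ episodes, where
$$\Gamma=14JHd^2L\kappa^2=\widetilde O(d^5H^8A^2).$$

**Lemma 2 (Near-optimal requests).** Run Algorithm 1 for $K$ episodes. It starts at most $2+\log_2K$ phases. Except with probability $\mathrm{poly}(d,H,A,K)e^{-L}$, it does not fail, and every request $\nu$ in phase $m$ satisfies
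$$V^*-\Delta_m\le V_{\rm low}\le V^*\le V^\nu\le V^*+\Delta_m.$$

#### 3.2.1 Zero Violation and a Logarithmic Number of Multipliers

Each request $\nu$ is certified from its own episodes. Suppose $t\ge1$ of them have been played, with average total reward $\widehat R$ and average total cost $\widehat C$. Set
$$\underline R=\big[\widehat R-H\sqrt{L/t}\big]_+,\qquad\overline C=\max\big\{z\in[0,H]:z\le\widehat C+\sqrt{2HzL/t}+HL/t\big\}.$$
For $t=0$, set $\underline R=0$ and $\overline C=H$.

Algorithm 2 mixes $\nu$ with a stored policy whose certified excess cost has the opposite sign. Whenever this mixing would be expensive, $\nu$ itself narrows the bracket for $\lambda$.

> **Algorithm 2: Safe bracketing**
>
> Initialize $\lambda_-=0$, $\lambda_+=H/\xi$ and $(\pi_+,R_+,v_+)=(\pi^{\rm sf},0,-\xi)$. Continue until $K$ episodes have been played.
>
> 1. Set $\lambda=(\lambda_++\lambda_-)/2$ and $w=(\lambda_+-\lambda_-)/2$. Start a new run of Algorithm 1.
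> 2. For its current request $\nu$, compute
> $$v=\overline C-\alpha,\qquad U=H+\lambda\alpha-ZV_{\rm low},\qquad D=[U-\underline R+\lambda v]_+.$$
> 3. If $w|v|>2D$ and $w>1/(HK)$, make a *cut* and return to Line 1:
>    - If $v>0$, set $\lambda_-=\lambda-w/2$ and $(\pi_-,R_-,v_-)=(\nu,\underline R,v)$.
>    - If $v<0$, set $\lambda_+=\lambda+w/2$ and $(\pi_+,R_+,v_+)=(\nu,\underline R,v)$.
> 4. If $v=0$, or if $v<0$ and $\lambda_-=0$, deploy $\nu$ and put $\zeta=1$. Otherwise let $\circ\in\{+,-\}$ be the sign of $v$. Deploy the mixture $\zeta\nu+(1-\zeta)\pi_\circ$ with $\zeta=|v_\circ|/(|v|+|v_\circ|)$.
> 5. If $\nu$ was drawn, give the trajectory to Algorithm 1. Return to Line 2.
>
> If Algorithm 1 fails, deploy $\pi^{\rm sf}$ from then on.

Each cut shrinks the bracket by a factor $3/4$, so there are $O(L)$ runs. Let $\zeta_k$ and $D_k$ be the values used in episode $k$.

**Lemma 3 (Zero violation and cost of mixing).** With probability at least $1-\delta/2$, every deployed policy is safe and satisfies
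$$R^\star-R(\pi^{(k)})\le3\zeta_kD_k+1/K.$$

#### 3.2.2 Regret Analysis

Lemma 3 charges the regret to the episodes that Algorithm 1 receives. In phase $m$, each costs $O(Z\Delta_m)$ plus a Monte Carlo error. Once $\Delta_m<\bar\alpha$, a phase has at most $\min\{K,\Gamma\bar\alpha^{p/2}/\Delta_m^2\}$ such episodes. Their total cost is therefore of order $Z\sqrt{\Gamma\bar\alpha^{p/2}K}$. Appendix D.4 handles the remaining terms and proves our main result.

**Theorem 3.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 deploys only safe policies and
$$\mathrm{Regret}(K)\le\widetilde O\Big(AH^6d^{5/2}\,\xi^{-1}\alpha^{p/4}\sqrt K\Big).$$
Here $p=1$ for arbitrary transition costs and $p=2$ for separable costs.

Treating histories as states extends the bound to chance constraints.

**Theorem 4 (Trajectory events).** Suppose the total cost is any known $[0,1]$-valued function of the trajectory. There is an algorithm that, with probability at least $1-\delta$, deploys only safe policies and has regret $\widetilde O\big(\mathrm{poly}(d,H)A^H\,\xi^{-1}\alpha^{1/4}\sqrt K\big)$.

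**Remark 1 (Tightness).** Together with the trivial bound $HK$, Theorems 3 and 4 match Theorem 2 in $\alpha$, $\xi$ and $K$ for all $\xi\le\alpha\le1/64$, up to logarithms. There is no burn-in term. We do not claim optimality in $d$, $H$ or $A$.

**Remark 2 (Computational cost).** Definition 1 needs (1) only at $y=y_1,\dots,y_n$. Once the next-step values at these states are stored, evaluating an estimate takes $n+1$ linear programs. The active set at a new state is recovered from the final passes of $O(\log K)$ phases. The algorithm of Theorem 3 thus uses polynomially many arithmetic operations and polynomial-size linear programs, independently of $|\mathcal S|$.

## 4 Conclusion

In a linear MDP, charging a rare failure to a transition is strictly harder than charging it to a state-action pair. The optimal dependence of the regret on the budget changes from $\alpha^{1/2}$ to $\alpha^{1/4}$.

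**Limitations and future work.** Unlike [3], our algorithm deploys mixtures rather than single Markov policies, and its regret is linear rather than logarithmic in $A$. For general trajectory events, our bound is exponential in $H$ and we give no efficient implementation. Whether the fourth-root rate holds there with polynomial dependence on $H$ and $\log A$ is left open.

## References

1. T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS 2021.
2. A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS 2022.
3. T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Kasaura, K. Hoshino, Y. Hosoe, Y. Matsuo. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS 2025. arXiv:2502.10138.
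4. Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497.
5. M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.
6. C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
7. A. Ghosh, X. Zhou, N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS 2024.
8. Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.
9. A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. First-order regret in reinforcement learning with linear function approximation: A robust estimation approach. ICML 2022.
10. K. Wang, K. Zhou, R. Wu, N. Kallus, W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. NeurIPS 2023.
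11. E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.
12. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 2006.
13. H. Xu, T. Ma, S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT 2021.
14. A. Zanette, M. Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. ICML 2022.
15. N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.
16. C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Mathematical Programming, 1995.
17. L. Beasley, T. Laffey. Real rank versus nonnegative rank. Linear Algebra and its Applications, 2009.
18. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS 2008.

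## Appendix A Related Work

### A.1 Related Guarantees

**Safe exploration.** The closest work is [3], whose protocol and safe-policy assumption we adopt. The linear CMDP algorithms of [4, 7] allow $\widetilde O(\sqrt K)$ total violation. Zuo and Stradi [8] determine the dependence on the margin for adversarial MDPs with hard constraints. To our knowledge, the dependence on a small budget in linear CMDPs has not been determined before.

**First-order bounds.** Without constraints, regret can scale with the square root of the optimal value [9] or optimal loss [10]. These results assume linear rewards or a complete function class of bounded complexity. Theorem 2 shows that linear transitions alone do not give the corresponding square-root law for safe learning.

### A.2 Related Techniques

**Estimation.** Weights that depend on the sampled point appear in multiple importance sampling [11], where the sampling densities are known. Equation (1) gives unbiasedness from the features alone. The squared-distance matrix in Theorem 2 is a standard example in the study of nonnegative rank [17].

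**Exploration.** Algorithm 1 combines action elimination [12], selection of the widest interval [13], and policy replay [14]. Its pass count follows the Bellman-rank argument of [15]. Zhou [4] also uses the low rank and common domination of visitation laws.

**Multiplier search.** A scalar search for $\lambda$ appears in [3, 4, 7]. Our cut rule is in the spirit of level methods [16].

## Appendix B Useful Lemmas

**Lemma 4 (Barycentric spanner [18]).** A nonempty compact set spanning a space of dimension at most $d$ contains at most $d$ points such that every point of the set is a linear combination of them with coefficients in $[-1,1]$.

**Lemma 5.** Let $\iota\in(0,1/2]$. Suppose $\mathbf u_j,\mathbf z_j\in[-1,1]^d$ satisfy
$$\mathbf u_j^\top\mathbf z_j\ge\iota+\sum_{i<j}|\mathbf u_i^\top\mathbf z_j|\qquad(j=1,\dots,N).$$
Then $N\le4d\log_2(2d/\iota)$.

*Proof.* Let $\Lambda_j=(\iota^2/d)I+\sum_{i<j}\mathbf u_i\mathbf u_i^\top$. The hypothesis gives $0<\|\mathbf z_j\|_{\Lambda_j}\le\mathbf u_j^\top\mathbf z_j$. By Cauchy–Schwarz, $\|\mathbf u_j\|_{\Lambda_j^{-1}}\ge1$, so $\det\Lambda_{j+1}\ge2\det\Lambda_j$.

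Bounding the final determinant through the trace gives $2^t\le1+at$, where $t=N/d$ and $a=d^2/\iota^2\ge4$. This inequality fails at $t=2\log_2(2a)$, and by convexity at all larger $t$. ∎

## Appendix C Analysis of the Estimator

### C.1 Proof of Lemma 1

Write $\mathbf v_0=\mathbf v$ and, with $0/0=0$, let
$$\tau_i=\sup_{\mathbf w}\frac{|\mathbf v_i^\top\mathbf w|}{\sum_{j=0}^n|\mathbf v_j^\top\mathbf w|}.$$
Linear programming duality gives $\sigma=\sup_{\mathbf w}|\mathbf v_0^\top\mathbf w|/\sum_{j\ge1}|\mathbf v_j^\top\mathbf w|$. Hence $\tau_0=\sigma/(1+\sigma)\ge\frac12\min\{1,\sigma\}$, with $\tau_0=1$ if $\sigma=\infty$.

Take a spanner $\{\mathbf e_l\}$ of the $\ell_1$ unit ball of the subspace $\{(\mathbf v_j^\top\mathbf w)_{j=0}^n:\mathbf w\in\mathbb R^d\}$. Then $\tau_i\le\sum_l|\mathbf e_l(i)|$, so $\sum_i\tau_i\le d$. Exchangeability gives $\mathbb E\tau_0\le d/(n+1)$. ∎

### C.2 Proof of Theorem 1

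We first treat $p=1$.

**Part (i).** Condition on $x_{1:n}$. The claim is trivial if $\sigma_0(x)>q$. Otherwise, $\gamma_i=\gamma_i^0f(x,y)/(q+f(x_i,y))$ is feasible in (1), so
$$\|\gamma(x,y)\|_\infty\le\sigma_0(x)/q\le1\quad\text{for all }y.\tag{3}$$
Thus $|\eta T_i|\le1/2$. The $T_i$ are conditionally independent, and (1) gives
$$\sum_i\mathbb ET_i=\sum_y\mu(y)^\top\sum_i\gamma_i(x,y)\big(q+f(x_i,y)\big)\phi(x_i)=Pf(x).$$
Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E\exp\Big(\pm\eta\big(\widehat Pf(x)-Pf(x)\big)-\eta^2\sum_iT_i^2\Big)\le1.$$
Markov's inequality for each sign proves (i).

**Part (ii).** Write $G=q+f$. On the event $\sigma_0(x)\le q$, inequality (3) gives
$$\eta T_i^2\le\frac\theta{4d}\,\|\gamma(x,y_i)\|_\infty\,G(x_i,y_i)^2.$$
Since $f\le G$, and removing a vector can only increase $\sigma$,
$$\|\gamma(x,y_i)\|_\infty\le\min\Big\{1,\ \sigma\Big(G(x,y_i)\phi(x);\ \big(G(x_j,y_i)\phi(x_j)\big)_{j\ne i}\Big)\Big\}.$$
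Given $(x_i,y_i)$, the $n$ vectors on the right are i.i.d. By Lemma 1, the right side has conditional mean at most $2d/n$. Also $\mathbb EG(x_i,y_i)^2\le2(q^2+\bar f)$. So $\eta\sum_iT_i^2$ contributes at most $\theta(q^2+\bar f)$ to $\mathbb E\beta_f(x)$.

By Lemma 1 again, $L/\eta$ contributes at most $8d^2L/(\theta qn)$, and the event $\sigma_0(x)>q$ contributes at most $4d/(qn)$. Adding $1/n$ proves (ii).

**Separable case.** Here $\sum_i\gamma_i^0\phi(x_i)=\phi(x)$ gives unbiasedness, and $|\eta T_i|\le1/4$. Part (i) follows as before.

For (ii), we have $\eta T_i^2\le\frac\theta{4d}\sigma_0(x)f_1(y_i)$ on the event $\sigma_0(x)\le1$. The same conditioning bounds the total contribution of these terms by $\theta\bar f/2$. The other terms are bounded as above with $q=1$. ∎

## Appendix D Regret Analysis

### D.1 Proof of Theorem 2

**Instances.** Write $M=g^3$ and let $\mathcal G=\{1/g,2/g,\dots,1\}^3$. Take $\mathcal S=\mathcal G\cup\{\mathbf 0\}$, $s_1=\mathbf 0$ and $\mathcal A=\{-1,0,1\}$. Set
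$$\phi(s,a)=(1,s,\|s\|_2^2,a,|a|)\in\mathbb R^7,\qquad\epsilon=\min\Big\{\frac\xi2,\ \frac1{60}\sqrt{\frac{M\alpha}K}\Big\}.$$
Step 1 has no reward or cost and moves to a uniform point of $\mathcal G$. For unknown signs $\omega\in\{\pm1\}^{\mathcal G}$, step 2 moves to $y\in\mathcal G$ with probability
$$P_2(y\mid s,a)=\frac{\|s-y\|_2^2}{12M}+\alpha-\xi+(\xi+\epsilon)|a|-\epsilon\,\omega_y\,a.$$
These numbers are nonnegative and sum to at most $1/4+2M\alpha\le1/2$. The remaining mass goes to $\mathbf 0$. Both kernels are linear in $\phi$.

Let $r_2(s,a)=|a|$ and $c_2(s,a,y)=\mathbf 1\{y=s\}$. When $M=1$, use the equivalent separable cost $\mathbf 1\{y\in\mathcal G\}$. Charging that cost at an added third step makes it a function of the current state alone.

At $s\in\mathcal G$, the actions $0$, $\omega_s$ and $-\omega_s$ have expected costs $\alpha-\xi$, $\alpha$ and $\alpha+2\epsilon$. Thus always playing $0$ satisfies Assumption 2, and $R^\star=1$.

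**Errors force regret.** Suppose a policy plays $a_2=0$ with probability $p_0$, and $a_2=-\omega_{s_2}$ with probability $p_1$. Its regret is $p_0$, and safety requires $\xi p_0\ge2\epsilon p_1$. Since $2\epsilon\le\xi$, a safe policy has
$$p_0\ge(\epsilon/\xi)(p_0+p_1).\tag{4}$$

**The signs are hard to learn.** At most $26l^2$ points of $\mathbb Z^3$ have sup norm $l\ge1$. Therefore $\sum_{s\in\mathcal G\setminus\{y\}}\|s-y\|_2^{-2}\le26M$ for every $y\in\mathcal G$.

Flipping $\omega_y$ matters only when $a_2\ne0$. It then moves mass $2\epsilon$ between $y$ and $\mathbf 0$. Bound KL divergence by $\chi^2$ divergence and average over the uniform state $s_2$. Each episode contributes at most
$$4\epsilon^2\Big(\frac1{M\alpha}+312M+2\Big)\le\frac{1260\,\epsilon^2}{M\alpha},$$
where we used $M^2\alpha\le1$. Over $K$ episodes the divergence is below $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

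Let $e_k$ be the value of $p_0+p_1$ for $\pi^{(k)}$. As in Assouad's method, pair the instances differing at $y$ and average over $y$. For uniform $\omega$, this gives $\mathbb Ee_k\ge1/4$. Hence some $\omega$ has $\mathbb E\sum_ke_k\ge K/4$.

Since $\sum_ke_k\le K$, the event $\sum_ke_k\ge K/8$ has probability at least $1/7$. On this event, either some policy is unsafe or (4) gives $\mathrm{Regret}(K)\ge\epsilon K/(8\xi)$. ∎

### D.2 Proof of Lemma 2

Consider the passes completed within $K$ episodes. Each has $1/\Delta_m\le n\le K$, which gives the bound on the number of phases. Set $\iota=1/(24H^2K)$, so that
$$\iota\le1/n,\qquad\iota\le\Delta_m/(24H^2).$$

At the action attaining $W_h(s)$, we have $\overline V_h(s)\le\overline Q_h(s,a)$. Hence $0\le\underline V_h\le\overline V_h\le(H-h+1)/H$, and $f_h^\pm$ take values in $[0,(H-h+1)/H]$. An active minimizer of $\underline Q_h$ always survives, so the active sets are nonempty.

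Write $W_1$ for $W_1(s_1)$ and put $W_{H+1}=0$. Let $Q_h^*,V_h^*$ be the optimal loss-to-go functions with all actions allowed. Call a policy *active* if it uses only active actions.

**Step 1: the good event.** Call $s$ *inaccurate* at step $h$ if the inequality of Theorem 1(i) fails at $(s,a)$ for some action, some pass, and one of $f_h^\pm$. Let $\mathcal B_h$ be the set of these states, with $\mathcal B_{H+1}=\emptyset$.

Condition on the earlier passes and on the current samples for later steps. Then $f_h^\pm$ are fixed and the step-$h$ sample is i.i.d. So each fixed state belongs to $\mathcal B_h$ with probability at most $4AKe^{-L}$.

Take pairs $x^{(l)}$ whose features form a spanner of all features. Then $P_h(\cdot\mid s,a)\le\sum_lP_h(\cdot\mid x^{(l)})$, and the right side is a fixed measure of mass at most $d$. Apply Markov's inequality to the mass it gives $\mathcal B_{h+1}$. Except with probability $4dHAKe^{-L}/\iota$, the following hold.

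- **(G1)** States outside $\mathcal B_h$ are accurate, and from them every action enters $\mathcal B_{h+1}$ with probability at most $\iota$.
- **(G2)** We have $s_1\notin\mathcal B_1$, and every policy has $\Pr(s_h\in\mathcal B_h)\le\iota$ for all $h$.

**Step 2: brackets.** Assume (G1) and (G2). We claim that at every $s\notin\mathcal B_h$, all optimal actions remain active and
$$\underline Q_h\le Q_h^*\le\overline Q_h,\qquad\underline V_h\le V_h^*\le\overline V_h.\tag{5}$$
Use induction over passes, and backward induction in $h$ within a pass. The slack $1/n$ in Theorem 1(i) absorbs the mass of $\mathcal B_{h+1}$, which gives the bounds on $Q_h^*$. An optimal action is active, so $\underline V_h\le V_h^*$. If $a$ attains $\underline V_h(s)$, then $\overline V_h(s)\ge\overline Q_h(s,a)\ge V_h^*(s)$. Finally, an optimal action has $\underline Q_h\le V_h^*\le\overline V_h$ and so survives Line 4.

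Define
$$b_h(s)=\min\Big\{1,\ 2\max_{a\in\mathcal A_h(s)}(\beta_{f_h^-}+\beta_{f_h^+})(s,a)\Big\}.$$
For $s\notin\mathcal B_h$ and active $a$, accuracy gives
$$P_hW_{h+1}(s,a)\le(\overline Q_h-\underline Q_h)(s,a)\le P_hW_{h+1}(s,a)+b_h(s).$$
Sum the left inequality along any active policy $\pi$, and the right inequality along $\pi_j$. By (G2),
$$\mathbb E^\pi W_h(s_h)\le W_1+H\iota,\qquad W_1\le\sum_h\mathbb E^{\pi_j}b_h(s_h)+H\iota.\tag{6}$$

**Step 3: active policies are near-optimal.** We show that the inequalities of Lemma 2 hold for every active policy. This is trivial in phase $0$.

At the end of phase $m$, an action surviving at $s\notin\mathcal B_h$ satisfies
$$Q_h^*(s,a)-V_h^*(s)\le\overline Q_h(s,a)-\underline V_h(s)\le2W_h(s).$$
The performance difference identity and (6) give, for every surviving policy,
$$V^\pi-V^*\le2HW_1+3H^2\iota\le\Delta_{m+1}.$$
Also, (5) gives $0\le V^*-V_{\rm low}\le W_1\le\Delta_{m+1}$.

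**Step 4: regular passes.** For pass $j$, define
$$X_h=\sum_{i<j}\mathbb E^{\pi_i}b_h(s_h),\qquad\bar f_h=\mathbb E^{\nu_{j,h}}f_h^+(s_h,a_h,s_{h+1}),\qquad B_h=\theta(2q^2+\bar f_h).$$
The choice of $n$ makes the last term of Theorem 1(ii) at most $\theta q^2$. The step-$h$ action is uniform on the active set, and $f_h^-\le f_h^+$. Conditionally on the earlier passes and the later-step samples, we therefore have $\mathbb EX_h\le4JAB_h$.

Call the pass *regular* if $\sum_hX_h/B_h\le8JAH$. Given the earlier passes, this has probability at least $1/2$. This statement does not use the good event.

On the good event, (5), (6) and Step 3 give
$$\bar f_h\le V^{\nu_{j,h}}+W_1+(H+1)\iota\le3q^2+W_1,$$
because losses are nonnegative and $V^{\nu_{j,h}}\le\bar\alpha+\Delta_m\le2q^2$.

Suppose a regular pass does not end the phase. Then $\Delta_m<8HW_1$, so $B_h\le(5\Delta_m+W_1)/\kappa\le41HW_1/\kappa$ and $H\iota\le W_1/3$. Consequently
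$$\sum_hX_h\le\frac{328JAH^2}\kappa W_1\le\frac{W_1}3,\qquad\sum_h\mathbb E^{\pi_j}b_h(s_h)\ge\frac{2W_1}3.\tag{7}$$

**Step 5: counting passes.** By (7), each such pass has a step $h$ with $\mathbb E^{\pi_j}b_h(s_h)\ge X_h+\iota$.

In spanner coordinates, $\mathbb E^\pi b_h(s_h)=\mathbf u(\pi)^\top\mathbf z$. Here $\mathbf u(\pi)\in[-1,1]^d$ is the mean coefficient vector of $\phi(s_{h-1},a_{h-1})$, and $\mathbf z_l=P_{h-1}b_h(x^{(l)})\in[0,1]$. For $h=1$, one coordinate suffices. Applying Lemma 5 separately for each $h$, a phase has at most $4dH\log_2(2d/\iota)\le J/4$ regular passes that do not end it.

Count unperformed passes as regular. By the Azuma–Hoeffding inequality, the probability that at most $J/4$ of the $J$ passes are regular is at most $e^{-J/8}\le e^{-L}$. A union bound over phases completes the proof. ∎

### D.3 Proof of Lemma 3

At the start of each run, generate in advance $K$ episodes of an uninterrupted execution of Algorithm 1. Reveal the next one whenever the mixture draws $\nu$. This gives the same law as the actual protocol, since the mixing weights depend only on revealed data. Lemma 2 therefore applies to each run, conditionally on the earlier runs.

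For each request and each $t\le K$, Hoeffding's and Bernstein's inequalities give
$$|\widehat R-R(\nu)|\le H\sqrt{L/t},\qquad|\widehat C-C(\nu)|\le\sqrt{2HC(\nu)L/t}+HL/t,$$
except with probability $4e^{-L}$. Solving the inequality that defines $\overline C$ yields
$$0\le R(\nu)-\underline R\le2H\sqrt{L/t},\qquad0\le\overline C-C(\nu)\le6\sqrt{HC(\nu)L/t}+6HL/t.\tag{8}$$
For large $c_0$, Lemma 2 and (8) hold throughout with probability at least $1-\delta/2$. We work on this event. By (2),
$$U\ge\max_\pi\mathcal L_\lambda(\pi)\ge R^\star.$$

The stored triples satisfy the invariant
$$R(\pi_\pm)\ge R_\pm,\qquad C(\pi_\pm)-\alpha\le v_\pm,\qquad v_+<0<v_-,\qquad R_\pm-\lambda_\pm v_\pm\ge R^\star.$$
The minus triple exists exactly when $\lambda_->0$. The invariant holds initially because $\lambda_+\xi=H$. A cut preserves it because the new value of $R_\pm-\lambda_\pm v_\pm$ is
$$\underline R-\lambda v+w|v|/2\ge U-D+w|v|/2\ge R^\star.$$

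When Line 4 mixes, $\zeta v+(1-\zeta)v_\circ=0$, so the mixture is safe. Its reward is at least
$$\zeta(R^\star-D+\lambda v)+(1-\zeta)(R^\star+\lambda_\circ v_\circ)=R^\star-\zeta(D+w|v|).$$
When $\nu$ is deployed alone, it is safe because $v\le0$. The same reward bound holds because either $v=0$ or $\lambda=w$.

Finally, no cut was made and $|v|\le H$, so $w|v|\le2D+1/K$. ∎

### D.4 Proof of Theorem 3

Safety follows from Lemma 3. Let $I_k$ indicate that episode $k$ drew the requested policy. We always have $0\le D_k\le H+\lambda H\le Z$. Apply the inequality $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, valid for $Y\in[0,1]$, conditionally to $Y=I_kD_k/Z$. With probability at least $1-e^{-L}$,
$$\sum_k\zeta_kD_k\le2\sum_kI_kD_k+2ZL.\tag{9}$$

Consider a request $\nu$ in phase $m$ that has already received $t$ episodes. On the event of Lemma 3,
$$D_k=\big(U-\mathcal L_\lambda(\nu)\big)+\big(R(\nu)-\underline R\big)+\lambda\big(\overline C-C(\nu)\big).$$
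The first term is at most $2Z\Delta_m$ by Lemma 2. For the others, use (8) together with
$$\lambda C(\nu)\le ZV^\nu\le Z(\bar\alpha+\Delta_m),\qquad\lambda H\le Z,\qquad H\le Z\bar\alpha\le Z\sqrt{\bar\alpha}.$$
Since $\sqrt{\Delta_mL/t}\le\Delta_m+L/t$, we obtain
$$D_k\le O(Z)\Big(\Delta_m+\sqrt{\frac{\bar\alpha L}{t+1}}+\frac L{t+1}\Big).\tag{10}$$
This also holds for $t=0$, because $D_k\le Z$.

Put $\Psi=\sqrt{\Gamma\bar\alpha^{p/2}K}+\Gamma\bar\alpha^{p/2-1}$. We sum the bracket in (10) over the episodes of one phase that have $I_k=1$.

- If $\Delta_m\ge\bar\alpha$, the first term sums to at most $\Gamma\Delta_m^{p/2-1}\le\Psi$.
- If $\Delta_m<\bar\alpha$, it sums to at most $\min\{K\Delta_m,\Gamma\bar\alpha^{p/2}/\Delta_m\}\le\Psi$.
- The phase has at most $JH\le\Gamma$ requests. By Cauchy–Schwarz, the other two terms sum to $\widetilde O(\sqrt{\bar\alpha\Gamma K}+\Gamma)=\widetilde O(\Psi)$.

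There are $O(L^2)$ phases over all runs. Lemma 3 and (9) therefore give $\mathrm{Regret}(K)\le\widetilde O(Z\Psi)$.

The regret is also at most $HK$. Since $H\le Z\bar\alpha$,
$$\min\{HK,\ Z\Gamma\bar\alpha^{p/2-1}\}\le\sqrt{HKZ\Gamma\bar\alpha^{p/2-1}}\le Z\sqrt{\Gamma\bar\alpha^{p/2}K}.$$
The second term of $\Psi$ can thus be dropped. Substituting $Z$ and $\Gamma$, and using $\bar\alpha\le\alpha$, proves the theorem. ∎

### D.5 Proof of Theorem 4

Use the history $(s_1,a_1,\dots,s_h)$ as the state, and charge the whole cost to the last transition. Replace $L$ by $HL$, and multiply $\kappa$ by $A^{H-1}$.

Theorem 1 still applies, with $x$ a history-action pair, $y=s_{h+1}$ and $\phi(x)=\phi(s_h,a_h)$. Apart from Theorem 1, the upper bound used linearity only in Steps 1 and 5 of Appendix D.2. We replace these two steps.

**Step 1.** Define $\mathcal B_h$ backward in $h$. It contains the inaccurate histories, and also those from which some action enters $\mathcal B_{h+1}$ with probability greater than $\iota/H$. Then (G1) holds by definition, and (G2) holds whenever $s_1\notin\mathcal B_1$.

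Let $\varepsilon_h$ be the largest probability that a fixed history belongs to $\mathcal B_h$. With $L$ denoting its original value, Markov's inequality gives
$$\varepsilon_h\le4AKe^{-HL}+(AH/\iota)\,\varepsilon_{h+1},\qquad\varepsilon_{H+1}=0.$$
For large $c_0$ we have $AH/\iota\le e^L$, so $\varepsilon_1\le4AHKe^{-L}$.

**Step 5.** Every active policy reaches a given history with at most $A^{H-1}$ times its probability under $\pi_0$. Hence $\mathbb E^{\pi_j}b_h\le A^{H-1}X_h$. With the enlarged $\kappa$, the inequalities in (7) would give $2W_1/3\le W_1/3$, although $W_1>0$. So every regular pass ends its phase, and the same Azuma–Hoeffding bound applies.

The rest of the proof is unchanged, with $\Gamma$ multiplied by $\mathrm{poly}(H)A^{2H-2}$. ∎
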